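\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,enumitem,hyperref}
\usepackage[linesnumbered,algoruled,boxed,lined]{algorithm2e}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{dfn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\tilde{\mathbb E}}
\newcommand{\CA}{\mathcal A}
\newcommand{\CB}{\mathcal B}
\newcommand{\CF}{\mathcal F}
\newcommand{\CG}{\mathcal G}
\newcommand{\CH}{\mathcal H}
\newcommand{\CT}{\mathcal T}
\newcommand{\Op}{O_\prec}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title{Polynomial Time Identification of Deep Random Networks with Unknown Activations from Passive Samples}
\author{Claude}
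\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the identification of fully connected networks with scalar output, any fixed number of hidden layers, and random weights, in which every neuron has its own \emph{unknown} smooth activation function. The widths are proportional to the input dimension $d$ and may increase or decrease from layer to layer. The only data are noisy values of the network at independent Gaussian inputs. We prove that, for every $A>0$, the layers, weights, activations and network function can be recovered to accuracy $d^{-A}$ in time polynomial in $d$, up to permutations, scalings, and affine terms in the activations. Pre-activations are assumed centered. The activations range over nonparametric classes subject to a transcendence condition, which holds for shifted GELU, SiLU, softplus, erf and arctan, but not for $\tanh$. We first find the entangled weights of all neurons to a fixed polynomial accuracy from averaged Hessians. We then show that, along an entangled weight, the network agrees to every order with a polynomial in the input and the output of a single neuron. A functional that annihilates these polynomials can be learned from the data. It removes the influence of the unknown deeper layers and yields a contraction, which eliminates the bias of Hessian-based identification.
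\end{abstract}

\tableofcontents

\section{Introduction}

A central question about deep networks is whether their hidden structure can be computed from input-output data with reasonable resources. Fornasier, Klock and Rauchensteiner \cite{FKR} posed it for networks $f(x)=1^Th(B^Tg(A^Tx))$, where each component of $g$ and $h$ is a separate smooth function. They discovered that the Hessians of $f$ lie near the span of certain rank-one matrices, formed from what they called \emph{entangled weights}. Their guarantee requires actively chosen queries and non-increasing widths, and its error bound does not vanish as the number of samples grows. They listed the attribution of weights to layers, the identification of the activations, and the extension to greater depth as open problems.

This paper solves these problems together for random weights, from passive noisy samples, and to any inverse polynomial accuracy. The result is theoretical: the exponent of the running time is very large, and we report no experiments.

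\subsection{Notation}\label{sec:notation}

Throughout, $x\sim\mathcal N(0,I_d)$ and $Z\sim\mathcal N(0,1)$. The symbols $\E$, $\Cov$ and $\|\cdot\|_2$ refer to $x$ or $Z$, with the weights fixed. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms, and $He_i$ for the monic Hermite polynomials. Products of vectors are entrywise. Constants $c,C>0$ do not depend on $d$. We set
\[
\eta=d^{-1/2},\qquad \delta=d^{-1/40},\qquad \delta_1=\delta^{1/2}.
\]
Given a unit vector $u$, we put $t=\ip ux$ and $x_\perp=x-tu$.

As in \cite{EKY}, $X\prec Y$ or $X=\Op(Y)$ means that $\mathbb P(|X|>d^{\epsilon}Y)\le d^{-D}$ for all $\epsilon,D>0$ and all large $d$, uniformly in all indices. For a polynomial, such a bound refers to its coefficients. The functions we consider, and their derivatives, are bounded by polynomials in $d$ and $|x|$. We can therefore use the following facts freely.
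\begin{enumerate}[label=(N\arabic*)]
\item Bounds $\prec$ pass to expectations and $L^p$ norms. Conversely, bounds on all $L^p$ norms imply $\prec$.
\item If $|\nabla h|\prec a$, then $h-\E h\prec a$. This is the Gaussian Poincar\'e inequality $\|h-\E h\|_{L^p}\le C_p\|\nabla h\|_{L^p}$.
\item A bound $\prec$ holds simultaneously at all points $x_\perp+tu$ with $|t|\le R\sqrt{\log d}$, for any fixed $R$. Indeed, the density of a shift of $x$ by $O(\sqrt{\log d})$ has polynomially bounded $L^2$ norm, and a fine net of shifts suffices.
\end{enumerate}

\subsection{From ridge functions to deep networks with unknown activations}

\subsubsection{One neuron and one layer}

For a single neuron $g(\ip ax)$, averaged or sampled gradients reveal $a$ without knowledge of $g$ \cite{HJS,FSV}. For one hidden layer, higher derivatives are sums of rank-one tensors, and integration by parts makes their averages accessible from passive samples \cite{JSA,FVD}. The method of \cite{FVD} also recovers unknown activations. These decompositions are exact, so the error tends to zero with the sampling error.

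\subsubsection{Deeper networks}

With several hidden layers, the rank-one components of the Hessian vary with the input. Replacing them by fixed entangled weights, as in \cite{FKR} and its extension to greater depth \cite{FFKR}, introduces a bias. In those works the remaining parameters are fitted by heuristics, for a known activation.

Uniqueness of the parameters is known for $\tanh$ and related activations \cite{Fef,VB,GT}. Extraction by active queries has been studied for activations that are nearly linear outside a narrow region \cite{ADFM} and for monomial activations \cite{TCDF}. For compositions of unknown smooth functions there are sharp statistical rates \cite{HM,SH}, but the estimators require global minimization of nonconvex objectives.

From passive Gaussian samples, learning worst-case ReLU networks with two hidden layers is hard under cryptographic assumptions \cite{CGKM}, and the algorithm of \cite{CKM} is exponential in the number of neurons. Layerwise spectral methods have been analyzed for targets built from Hermite features \cite{TDPK}. The closest result for dense random networks is due to Daniely, Srebro and Vardi \cite{DSV}. At constant depth they obtain prediction error $\epsilon$ in time $d^{\mathrm{poly}(1/\epsilon)}$, or $d^{\mathrm{polylog}(1/\epsilon)}$ for particular activations. Their result holds for every input distribution on the sphere. It is superpolynomial when $\epsilon=d^{-A}$, and it identifies no parameters.

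\subsubsection{The model and the main result}

\begin{dfn}\label{def:G}
A set $\CG\subset C^\infty(\R)$ is \emph{admissible} if
\begin{enumerate}[label=(A\arabic*)]
\item it is closed under locally uniform convergence, and $|g(0)|$ and each $\|g^{(k)}\|_\infty$, $k\ge1$, are bounded on $\CG$;
\item $\E g'(\sigma Z)\ne0$ for all $g\in\CG$ and $\sigma>0$;
\item for each $g\in\CG$, the functions $g'(s)$ and $s^\mu g(s)^\nu$, with integers $\mu,\nu\ge0$, are linearly independent.
\end{enumerate}
\end{dfn}

By (A1) and the Arzel\`a--Ascoli theorem, $\CG$ is compact. This will turn qualitative nondegeneracy into uniform lower bounds.

\begin{dfn}\label{def:f}
Fix $L$, $C_0$ and an admissible $\CG$. Let $m_0=d$ and $d/C_0\le m_1,\dots,m_L\le C_0d$. Layer $\ell$ has $m_\ell$ neurons, $N=\sum_{\ell\ge1}m_\ell$, and $\ell(n)$ is the layer of neuron $n$. Choose an arbitrary $g_n\in\CG$ for every neuron. Then draw independent weights $w_n\sim\mathcal N(0,I/m_{\ell(n)-1})$ and uniform signs $c_n$. With $y^{0}=x$ and $y^\ell=(y_n)_{\ell(n)=\ell}$, set
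\[
z_n=\ip{w_n}{y^{\ell(n)-1}-\E y^{\ell(n)-1}},\qquad y_n=g_n(z_n),\qquad
\Phi=\sum_{\ell(n)=L}c_ny_n,\qquad f=\Phi/\sqrt{m_L}.
\]
A sample is a pair $(x,f(x)+\xi)$ with $\E[\xi\mid x]=0$ and $\E[\xi^2\mid x]\le1$.
\end{dfn}

Biases and gains are part of $g_n$. The centering is the one performed by batch normalization, and it has no effect if all activations are odd.

\begin{thm}\label{thm:main}
For all $A,R>0$ there are a constant $C=C(A,R,L,C_0,\CG)$ and a randomized algorithm with the following property. It is given $d$, $N$ and $d^C$ independent samples, and it performs at most $d^C$ arithmetic operations. With probability tending to one as $d\to\infty$, it returns the widths, functions $\hat f,\hat z_n,\hat g_n$, and weights $\hat w_{nk}$ such that, after relabeling the neurons within each layer,
\begin{enumerate}[label=(\roman*)]
\item $\|\hat f-f\|_2\le d^{-A}$, and $\|\hat z_n-\lambda_nz_n\|_2\le d^{-A}$ for every neuron;
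\item $|\hat w_{nk}-\lambda_nw_{nk}/\lambda_k'|\le d^{-A}$ for every weight;
\item for every neuron, $\hat g_n(\lambda_ns)-\lambda'_ng_n(s)$ is within $d^{-A}$ of an affine function on $|s|\le R\sqrt{\log d}$.
\end{enumerate}
Here $|\lambda_n|,|\lambda'_n|\in[1/C,C]$, and $\lambda_k'=1$ for input coordinates.
\end{thm}

The algorithm depends on $\CG$ only through finitely many constants. The scalings $\lambda_n,\lambda_n'$ are symmetries of a network with unknown activations. Affine terms cannot be identified in general either: if $m_L>m_{L-1}$, the pre-activations of the last layer are linearly dependent.

\begin{rem}[Examples]
Condition (A3) is invariant under shifts and scalings. To check it, suppose $\alpha g'+P(s,g)=0$ for a polynomial $P$.
\begin{itemize}
\item For softplus and arctan, analytic continuation around a branch point adds a nonzero constant to $g$ and preserves $g'$. So $P$ does not depend on $g$. As $g'$ is not a polynomial, the relation is trivial.
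\item For erf and GELU, growth on the imaginary axis forces $P$ to have degree at most one in $g$. The asymptotics at $\pm\infty$ then give $P=0$ and $\alpha=0$.
\item SiLU is transcendental and satisfies $sg'=g+sg-g^2$. Hence $\alpha(y+sy-y^2)+sP(s,y)=0$ identically, and $s=0$ gives $\alpha=0$.
\end{itemize}
Condition (A2) holds for nonconstant monotone functions. It also holds for GELU and SiLU with bias at least $-1/2$, since $g'-1/2$ is odd, nonnegative on $[0,\infty)$ and $0.8$-Lipschitz. Finite unions of admissible sets are admissible. Admissible sets can be infinite dimensional: take all nondecreasing functions that obey prescribed derivative bounds and agree with softplus outside $[-10,10]$.

The functions $\tanh$ and the logistic sigmoid violate (A3), since $g'$ is a polynomial in $g$. Theorem \ref{thm:main} does not cover them.
\end{rem}

Section \ref{sec:der} describes the derivatives of the network. Section \ref{sec:ent} recovers the entangled weights to accuracy $\delta$, and Section \ref{sec:layers} assigns them to layers. Section \ref{sec:rec} contains the main new step, which improves the accuracy from $\delta$ to $d^{-A}$ one neuron at a time. We use the Hessian decomposition of \cite{FKR,FFKR}, the form of Stein's method developed in \cite{Cha,NPR}, and the rounding method of \cite{MSS}. Annihilating a nuisance term to high order is in the spirit of higher order Neyman orthogonality \cite{MSZ}.

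\section{Derivatives of a typical network}\label{sec:der}

Let $\partial/\partial y_n$ denote differentiation with respect to an additive perturbation of the output of neuron $n$, with all centering constants fixed. Put
\[
K_{kn}=\frac{\partial z_k}{\partial y_n},\quad b_n=\frac{\partial\Phi}{\partial y_n},\quad v_n=\E\nabla z_n,\quad u_n=\frac{v_n}{|v_n|},\quad r_n=\E\nabla b_n,\quad\sigma_n=\|z_n\|_2 .
\]
We call $u_n$ the \emph{entangled weight} of $n$. It is the Gaussian average of the corresponding object in \cite{FKR}. Let $V$ be the matrix with rows $\nabla z_k$, and let $g^{(i)}$ denote the vector $(g_k^{(i)}(z_k))_k$. If each of $\partial,\partial'$ is a directional derivative in $x$ or some $\partial/\partial y_n$, the chain rule gives
\begin{equation}\label{eq:chain}
\partial\partial'z=K(g''\,\partial z\,\partial'z),\qquad \partial\partial'\Phi=\ip b{g''\,\partial z\,\partial'z}.
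\end{equation}
In particular,
\begin{equation}\label{eq:hess}
\nabla^2\Phi=V^T\diag(bg'')V,\qquad\nabla^2z_k=V^T\diag(K_{k\cdot}\,g'')V,\qquad \nabla b=K^T\diag(bg'')V .
\end{equation}

\subsection{Typical weights}

Call a function $X$ of $x$ \emph{$\theta$-flat} if $|\nabla X|\prec1$ and $\|\nabla^2X\|\prec\theta$. We need two kinds of spaces of test functions.

For $\ell\le L+1$ and $D\ge1$, let $\CA_{\ell,D}$ be the span of the coordinates of $x$ and the centered functions
\begin{equation}\label{eq:features}
z_k^\mu y_k^\nu-\E[z_k^\mu y_k^\nu],\qquad \ell(k)<\ell,\quad 0\le\mu,\nu\le D,\quad(\mu,\nu)\ne(0,0),(1,0).
\end{equation}
It contains $z_n$ whenever $\ell(n)\le\ell$.

For $\ell\le\ell(n)$, let $\CF^0_{\ell,n}$ be the span of the ridge polynomials
\begin{equation}\label{eq:ridge}
He_i(\ip{u_m}x)/\sqrt{i!},\qquad \ell(m)\ge\ell,\quad m\ne n,\quad 800\le i\le i_1,
\end{equation}
and let $P^0_{\ell,n}$ be the orthogonal projection onto it. No $g\in\CG$ is a polynomial. By compactness we can therefore fix $i_1$ such that $\max_{800<i\le i_1}|\E g^{(i)}(\sigma Z)|\ge c$ for all $g\in\CG$ and all $\sigma$ in the interval of (T2) below.

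\begin{prop}\label{prop:typ}
Draw one network for each $d$. Almost surely, the following hold for large $d$.
\begin{enumerate}[label=(T\arabic*)]
\item The weight matrices, $K$ and $V$ have spectral norm at most $C$. Moreover $K_{kn}\prec\eta$, $b_n\prec1$, $\|\nabla b\|\prec1$ and $\partial b_n/\partial y_n\prec\eta$. The functions $z_n$ and $b_n$ are $\eta$-flat.
\item $\sigma_n,|v_n|\in[c,C]$, and $\|\sum_nu_n\otimes u_n\|\le C$.
\item For $k\ne n$, $\Cov(z_k,z_n)\prec\eta$ and $\ip{u_k}{u_n}\prec\eta$. For all $k,n$, $\partial_{u_k}b_n\prec\eta$.
\item Let $P=P^0_{\ell,n}$. Then $\Cov(Pb_n,z_n)\prec\eta$. If $\ell(n)<L$, then $\|Pb_n\|_2\ge c$. If $\ell(n)>\ell$, then $\|Pz_n\|_2\ge c$.
\item For each fixed $D$, the coefficient vector of any $\varphi\in\CA_{\ell,D}$ has Euclidean norm $\Op(\|\varphi\|_2)$.
\end{enumerate}
\end{prop}

The proof is in the Appendix. By dominated convergence, it suffices to prove Theorem \ref{thm:main} along a fixed sequence of networks satisfying (T1)--(T5). We fix such a sequence. Each step of the algorithm uses fresh samples, so earlier outputs can be treated as deterministic.

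\subsection{Approximate independence of flat functions}

For a function $X$, let $\tau_X(x)=\int_0^1\E_{x'}\nabla X(sx+\sqrt{1-s^2}\,x')\,ds$, where $x'$ is an independent copy of $x$. Write $\partial_XH=\ip{\tau_X}{\nabla H}$. The Gaussian covariance identity reads
\begin{equation}\label{eq:cov}
\Cov(X,H)=\E\,\partial_XH .
\end{equation}
If $X$ is $\theta$-flat, then $|\tau_X|\prec1$ and $\|\nabla\tau_X\|\prec\theta$. Thus (N2) gives
\begin{equation}\label{eq:flat}
\partial_XX'=\Cov(X,X')+\Op(\theta)\qquad\text{for $\theta$-flat }X,X'.
\end{equation}

\begin{lem}\label{lem:stein}
Let $z=z_n$ and $\theta\ge\eta$. Let $\chi$ be smooth with polynomially growing derivatives, and put $\bar\chi_i=\E\chi^{(i)}(\sigma_nZ)$. Suppose that $H,\varphi\prec1$, $\partial_zH\prec\theta$ and $\partial_z\varphi=\Cov(z,\varphi)+\Op(\theta)$. Then
\begin{equation}\label{eq:factor}
\E[\chi(z)H\varphi]=\bar\chi_0\,\E[H\varphi]+\bar\chi_1\,\E[H]\Cov(z,\varphi)+\Op(\theta).
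\end{equation}
Moreover, for every unit vector $u$,
\begin{equation}\label{eq:herm}
\E[He_i(\ip ux)\chi(z)]=\ip{v_n}u^i\,\bar\chi_i+\Op(\eta).
\end{equation}
\end{lem}

\begin{proof}
Let $\tilde\chi$ be the polynomially growing solution of Stein's equation $s\tilde\chi-\sigma_n^2\tilde\chi'=\chi-\bar\chi_0$. Multiplying the equation by $s$ and taking Gaussian means gives $\E\tilde\chi(\sigma_nZ)=\bar\chi_1$. By \eqref{eq:cov} and \eqref{eq:flat}, every $F\prec1$ satisfies
\[
\E[\chi(z)F]=\bar\chi_0\E F+\E[\tilde\chi(z)\,\partial_zF]+\Op(\eta).
\]
Apply this with $F=H\varphi$, and then with $\tilde\chi$ in place of $\chi$ and $F=H$. This proves \eqref{eq:factor}. For \eqref{eq:herm}, integrate by parts $i$ times, each time using $\partial_uz=\ip{v_n}u+\Op(\eta)$. Then apply \eqref{eq:factor} with $H=\varphi=1$.
\end{proof}

\subsection{The network along an entangled weight}

When the input moves along $u_n$, neuron $n$ moves by an amount of order one and every other neuron moves very little. The next lemma exploits this to all orders. It is essential that an approximate direction is enough.

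\begin{lem}\label{lem:line}
Let $\eta\le\theta\le\delta$. Let $u$ be a unit vector within $\theta$ of $\pm u_n$, and put $\rho=\ip{v_n}u$.
\begin{enumerate}[label=(\alph*)]
\item $\partial_uz_n=\rho+\Op(\eta)$, and $\partial_uz_k\prec\theta$ for $k\ne n$. For $i\ge2$, the vector $(\partial_u^iz_k)_{\ell(k)\le\ell(n)}$ has norm $\Op(\theta^{i/2})$.
\item For $j\ge3$, $\partial_u^j\Phi=b_n\rho^jg_n^{(j)}(z_n)+\Op(\theta^{1/2})$.
\item For all $B,R$ there are polynomials $Q\prec d$ and $S\prec\theta^{1/2}$, depending on $x_\perp$ and of degree bounded in terms of $B$, such that for all $|t|\le R\sqrt{\log d}$
\[
\Phi(x_\perp+tu)=Q(t)+b_n(x_\perp)\,y+S(t,y)+\Op(d^{-B}),\qquad y=y_n(x_\perp+tu).
\]
\end{enumerate}
\end{lem}

\begin{proof}
The bounds on first derivatives follow from (T1), (T3) and (N2).

Let $H(t,y)$ be the value of $\Phi$ at $x_\perp+tu$ when the output of neuron $n$ is clamped to $y$. We evaluate its derivatives only on the curve $\zeta(t)=(t,y_n(x_\perp+tu))$, where the clamped and the original network have the same state. The clamped network has a constant activation at $n$. Its sensitivities are $K^\circ=K-g_n'K_{\cdot n}K_{n\cdot}$ and $b^\circ=b-g_n'b_nK_{n\cdot}$, so $\|K^\circ\|\le C$ and $b_k^\circ\prec1$. Its first derivatives are $\partial_tz=\partial_uz-K_{\cdot n}g_n'\partial_uz_n$ and $\partial_yz=K_{\cdot n}$. They have bounded Euclidean norm, and their entries other than the $n$-th are $\Op(\theta)$.

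For a mixed derivative $\partial^I$ of order $i\ge2$, Fa\`a di Bruno's formula gives
\[
\partial^Iz=K^\circ F_I,\qquad\partial^IH=\ip{b^\circ}{F_I},\qquad F_I=\sum_{\pi}g^{(|\pi|)}\prod_{I'\in\pi}\partial^{I'}z .
\]
Here $\pi$ runs over partitions of $I$ into at least two blocks, and the $n$-th entry of $F_I$ is zero. We claim that $|F_I|\prec\theta^{i/2}$. The partition into singletons contributes $\theta^{i-1}\le\theta^{i/2}$. For any other partition, bound one non-singleton block in Euclidean norm and the rest in maximum norm, and use induction. Clamping does not affect the pre-activations of layers up to $\ell(n)$, so (a) follows.

Bounding two blocks in Euclidean norm instead gives $\|F_I\|_{\ell_1}\prec\theta^{(i-2)/2}$. Hence
\begin{equation}\label{eq:Hder}
\partial^IH\prec\theta^{(i-2)/2}.
\end{equation}
In addition, $\partial_yH=b_n$ and $\partial_y^2H\prec\eta$ by (T1), and $\partial_t\partial_yH=\partial_ub_n+\Op(\eta)\prec\theta$ by (T3). Differentiating $\Phi(x_\perp+tu)=H(\zeta(t))$ now gives (b).

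For (c), take the Taylor polynomial of $H$ of degree $D$ at $\zeta(0)$. Its remainder at $\zeta(t)$ equals
\[
\frac1{D!}\int_0^t\nabla^{D+1}H(\zeta(s))\big[\zeta'(s),(\zeta(t)-\zeta(s))^{\otimes D}\big]\,ds .
\]
By \eqref{eq:Hder} and (N3), this is $\Op(\theta^{(D-1)/2})$. Choose $D$ large. The bounds above on the derivatives of $H$ give the stated form of the polynomial.
\end{proof}

The Gaussian means of the functions in (b) will appear repeatedly. For a given neuron $n$ and direction $u$, put
\[
a_j=\rho^j\,\E g_n^{(j)}(\sigma_nZ),\qquad \mathbf a=(a_j)_{j\in J},\quad\mathbf a'=(a_{j+1})_{j\in J},\quad\mathbf a''=(a_{j+2})_{j\in J},
\]
where $J=\{3,\dots,j_1\}$. We fix $j_1$ so that
\begin{equation}\label{eq:nondeg}
\text{the matrices }(\mathbf a\,|\,\mathbf a')\text{ and }(\mathbf a'\,|\,\mathbf a'')\text{ have smallest singular value at least }c .
\end{equation}
This is possible by compactness. Indeed, by completeness of the Hermite polynomials, a linear relation for all $j\ge3$ would make $g_n^{(3)}$ or $g_n^{(4)}$ a multiple of a real exponential. Being bounded, it would be constant, and $g_n$ would be a polynomial.

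\section{Recovery of the entangled weights from averaged Hessians}\label{sec:ent}

\begin{thm}\label{thm:ent}
In polynomial time and with probability tending to one, one can compute unit vectors $\hat u_n$ with $\min_\pm|\hat u_n\pm u_n|\le\delta$ for every neuron and $\|\sum_n\hat u_n\otimes\hat u_n\|\le C$.
\end{thm}

\subsection{The span of the averaged Hessians}

For centered polynomials $q$ of degree at most $i_1+j_1$, define $\CH q=\E[q\nabla^2\Phi]$. We identify $q$ with its coefficients in the orthonormal Hermite basis. After integration by parts, the entries of $\CH$ are expectations of $\Phi$ times polynomials. Polynomially many samples therefore give $\hat\CH$ with $\|(\hat\CH-\CH)q\|_F\le\eta|q|$.

\begin{lem}\label{lem:span}
There are linear maps $q\mapsto\alpha,\alpha'\in\R^N$ of norm $\Op(1)$, and matrices $C_k,C'_k$ of spectral norm $\Op(\eta^2)$, such that
\[
\Big\|\CH q-\sum_k\alpha_k(u_k\otimes u_k+C_k)-\sum_k\alpha'_k(u_k\otimes r_k+r_k\otimes u_k+C'_k)\Big\|_F\prec\eta|q| .
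\]
\end{lem}

\begin{proof}
Fix a symmetric $M$ with $\|M\|_F=1$. Put $e_k=\ip{\nabla z_k}{M\nabla z_k}$ and $e_k'=\ip{\nabla z_k}{M\nabla b_k}$. From \eqref{eq:chain} and \eqref{eq:hess},
\[
\nabla\ip{\nabla^2\Phi}M=\sum_ke_k\nabla(b_kg_k'')+2\sum_ke_k'\nabla g_k' .
\]
Flatness and the Poincar\'e inequality give
\[
\sum_k(\Var e_k+\Var e'_k)\prec\eta^2\sum_k\E\big(|M\nabla z_k|^2+|M\nabla b_k|^2\big)\prec\eta^2 .
\]
The Jacobians of $bg''$ and $g'$ have norm $\Op(1)$. So the gradient of
\[
\ip{\nabla^2\Phi}M-\sum_kb_kg''_k\,\E e_k-2\sum_kg'_k\,\E e_k'
\]
has $L^2$ norm $\Op(\eta)$, and the covariance of this function with $q$ is $\Op(\eta|q|)$.

Take $\alpha_k=|v_k|^2\E[qb_kg_k'']$ and $\alpha_k'=|v_k|\E[qg_k']$. These maps have norm $\Op(1)$, again by the Poincar\'e inequality. Up to bounded factors and symmetrization, $C_k$ and $C_k'$ are the covariance matrices of $\nabla z_k$ with $\nabla z_k$ and with $\nabla b_k$. By flatness their norms are $\Op(\eta^2)$.
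\end{proof}

The mean $\E b_n$ can be very small. To detect every neuron, we use the fluctuations of $b_n$.

\begin{lem}\label{lem:member}
For every $n$ there is $q_n$ with $|q_n|\prec1$ and $\|\CH q_n-u_n\otimes u_n\|_F\prec\eta^{1/2}$.
\end{lem}

\begin{proof}
Drop the index $n$. Let $\beta=1$ if $\ell(n)=L$, in which case $b=\pm1$. Otherwise let $\beta=P^0_{\ell(n),n}b$. The functions \eqref{eq:ridge} are orthonormal up to $\Op(\eta^{800})$. Their inner products with $b$ are $\Op(\eta)$, by two integrations by parts and flatness. So $\beta$ is $\eta$-flat by (T2). By (T4), $\kappa=\E[\beta b]$ satisfies $|\kappa|\ge c$.

We also have $\partial_zb\prec\eta$. This follows from \eqref{eq:flat} and
\begin{equation}\label{eq:bz}
\Cov(b_n,z_n)\prec\eta ,
\end{equation}
which is proved together with (T3) in the Appendix. With (T4), it gives $\partial_z\beta\prec\eta$ and $\partial_z(\beta b)\prec\eta$.

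By \eqref{eq:nondeg}, choose a bounded $\omega\in\R^J$ with $\ip\omega{\mathbf a'}=0$ and $\kappa\ip\omega{\mathbf a''}=1$. Put
\[
q=\sum_j\omega_j(t-\partial_u)^j\beta,\qquad\chi=\sum_j\omega_j\rho^jg^{(j)} .
\]
Then $\bar\chi_1=0$ and $\kappa\rho^2\bar\chi_2=1$. For $\|M\|_F=1$ and $\beta_M=\ip x{Mx}-\tr M$, integration by parts gives
\begin{equation}\label{eq:ibp}
\E[\beta\ip{\nabla^2h}M]=\E\big[h\,\big(\beta\beta_M-2\ip{\nabla\beta}{Mx}+\ip{\nabla^2\beta}M\big)\big].
\end{equation}
Put $\theta=\eta+\|M\|$. The function $\beta_M$ is $\theta$-flat. The last two terms in the bracket have mean zero and gradient $\Op(\theta)$, so they are $\Op(\theta)$. In particular the bracket is $\Op(1)$. Lemma \ref{lem:line}(b) therefore gives
\[
\|\CH q-Y\|_F\prec\eta^{1/2},\qquad Y=\E[\beta\nabla^2(b\chi(z))].
\]

We bound $Y_0=Y-u\otimes u$ in two ways. First, expand the Hessian and use flatness. In spectral norm,
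\[
Y=\E[\beta b\chi''(z)]\,v\otimes v+\E[\beta\chi'(z)](v\otimes r+r\otimes v)+\Op(\eta).
\]
So \eqref{eq:factor} gives $\|Y_0\|\prec\eta$. Second, \eqref{eq:ibp} and \eqref{eq:factor} give $\ip YM=\bar\chi_0\E[\beta b\beta_M]+\Op(\theta)$. By \eqref{eq:cov} and \eqref{eq:flat},
\[
\E[\beta b\beta_M]=\Cov(\beta_M,b)\,\E\beta+\Cov(\beta_M,\beta)\,\E b+\Op(\theta).
\]
Both main terms vanish for either choice of $\beta$. Hence $\ip{Y_0}M\prec\eta+\|M\|$. Taking $M=Y_0/\|Y_0\|_F$ gives $\|Y_0\|_F\prec\eta+\eta/\|Y_0\|_F$, which proves the claim.
\end{proof}

\subsection{Extracting the rank-one matrices: Proof of Theorem \ref{thm:ent}}

Let $\theta=d^{-1/6}$, and let $\gamma>0$ be a small absolute constant. Consider the following system in the variables $(u,q)$:
\begin{equation}\label{eq:system}
|u|^2=1,\qquad|q|^2\le d^\gamma,\qquad\|u\otimes u-\hat\CH q\|_F^2\le\theta^2 .
\end{equation}
By Lemma \ref{lem:member}, each $(\pm u_n,q_n)$ is a solution. A \emph{pseudo-expectation} for such a system is a linear functional $\pE$ on polynomials of bounded degree with three properties. It satisfies $\pE1=1$. It vanishes on multiples of $|u|^2-1$. It is nonnegative on $p^2$ and on $p^2h$, for every polynomial $p$ and constraint $h\ge0$. One can be found by semidefinite programming. We use a large absolute constant as the degree. All certificates below have polynomially bounded coefficients, so approximate solutions of the programs suffice.

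\begin{lem}\label{lem:sos}
Put $t_k=\ip{u_k}u$ and $\theta'=d^{-1/15}$. Every pseudo-expectation for \eqref{eq:system} satisfies
\[
\Big|1-\sum_k\pE t_k^4\Big|\le\theta',\qquad\sum_k\pE\,t_k^4(1-t_k^2)\le\theta' .
\]
\end{lem}

\begin{proof}
In this proof, $p=O(a)$ means that $p^2\le d^{C\gamma}a^2$ has a sum-of-squares proof from \eqref{eq:system}, with $C$ and the degree absolute. We only use the Cauchy--Schwarz inequality and bounds on quadratic forms, which have such proofs. By Lemma \ref{lem:span},
\begin{equation}\label{eq:uu}
u\otimes u=\sum_k\alpha_ku_k\otimes u_k+\sum_k\alpha_k'(u_k\otimes r_k+r_k\otimes u_k)+E,
\end{equation}
where $|\alpha|,|\alpha'|=O(1)$ and $|Eh|=O(\theta|h|)$ for every vector $h$. For the terms $C_k$, and likewise $C_k'$, we used $|\sum_k\alpha_kC_kh|^2\le|\alpha|^2\sum_k|C_kh|^2$.

Put $t_k'=\ip{r_k}u$. The families $(u_k)$ and $(r_k)$ have upper frame bound $\Op(1)$, and (T3) gives $\ip{u_k}{r_n}\prec\eta$. Evaluating \eqref{eq:uu} on the pairs $(r_n,r_n)$, $(u_n,u_n)$ and $(u_n,u)$ gives
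\[
t_n'^2=O(\theta),\qquad t_n^2=\alpha_n+O(\theta),\qquad t_n=\alpha_nt_n+\alpha_n't_n'+O(\theta).
\]
Since $2t_n'^2\le\theta+t_n'^4/\theta$, we get $t_n'=O(\theta^{1/2})$, and then $t_n-t_n^3=O(\theta^{1/2})$.

If $p_k=O(a)$ for all $k$ and $|h|=O(1)$, then $\sum_kh_kt_kp_k=O(a)$, because its square is at most $|h|^2\sum_kt_k^2p_k^2$. Evaluating \eqref{eq:uu} on $(u,u)$ therefore gives
\[
1=\sum_k\alpha_kt_k^2+2\sum_k\alpha_k't_kt_k'+O(\theta)=\sum_kt_k^4+O(\theta^{1/2}).
\]
In the same way, $\sum_kt_k^3(t_k-t_k^3)=O(\theta^{1/2})$. Apply $\pE$, use $(\pE p)^2\le\pE p^2$, and choose $\gamma$ small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ent}]
The rounding follows Ma, Shi and Steurer \cite{MSS}. Put $p_k=\pE t_k^4$.

\emph{Testing a candidate.} Given a unit vector $h$, add the constraint $|u-h|^2\le1/50$ to \eqref{eq:system}. The program is feasible if $\ip h{u_n}^2\ge0.99$ for some $n$. Conversely, suppose it is feasible. By (T3), at most one $n$ has $\ip h{u_n}^2>0.6$. For all other $k$, the constraints imply $t_k^2\le1.2\ip h{u_k}^2+6|u-h|^2\le0.84$. By Lemma \ref{lem:sos}, the sum of their $p_k$ is at most $7\theta'$. So $n$ exists and $\pE t_n^2\ge p_n\ge1-8\theta'$. The top eigenvector of $\pE\,u\otimes u$ is then within $C\sqrt{\theta'}\le\delta/4$ of $\pm u_n$.

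\emph{Producing a new candidate.} Suppose $M$ neurons remain to be found. Add to \eqref{eq:system} the constraints $\ip{\hat u_k}u^2\le1/4$ for those already found, and the convex constraints
\[
\|\pE\,u\otimes u\|\le C/M,\qquad\|\pE\,u^{\otimes4}(u^{\otimes4})^T\|\le C/M .
\]
By (T2) and (T3), the uniform distribution on the remaining $(u_n,q_n)$ is feasible. Let $\pE$ be any solution. The neurons already found satisfy $t_k^2\le2/3$, so their $p_k$ sum to at most $3\theta'$. By Lemma \ref{lem:sos} and averaging, some remaining $n$ has
\[
p_n\ge1/(2M),\qquad\pE\,t_n^4(1-t_n^2)\le4\theta'p_n .
\]
The positive semidefinite matrix $Y_n=\pE\,t_n^4\,u\otimes u$ has trace $p_n$, so $\|Y_n/p_n-u_n\otimes u_n\|\to0$.

Draw a standard Gaussian tensor $\Gamma$ and form $Y=\pE\ip\Gamma{u^{\otimes4}}u\otimes u$. Then $Y=\ip\Gamma{u_n^{\otimes4}}Y_n+Y'$, with independent summands. For a unit vector $h$,
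\[
\E_\Gamma|Y'h|^2\le\E_\Gamma|Yh|^2=\sum_{i=1}^d\big|\pE\,u^{\otimes4}(u)_i\ip uh\big|^2\le\frac CM\,\pE\ip uh^2\le\frac{C^2}{M^2}.
\]
A Gaussian series of symmetric matrices satisfies $\mathbb P(\|Y'\|>s)\le2d\exp(-s^2/(2\|\E Y'^2\|))$ \cite{Tro}. So $\|Y'\|\le C\sqrt{\log d}/M$ with probability at least $1/2$. Independently, $\ip\Gamma{u_n^{\otimes4}}$ exceeds any fixed multiple of $\sqrt{\log d}$ with probability $d^{-O(1)}$. When both occur, the top eigenvector $h$ of $Y$ has $\ip h{u_n}^2\ge0.99$. Polynomially many trials therefore find a new neuron, except with exponentially small probability.

\emph{The frame bound.} After $N$ rounds, find a matrix of norm at most $C$ whose columns are within $\delta/4$ of the vectors found. This convex problem is feasible by (T2). Normalize its columns.
\end{proof}

\section{Attribution of the entangled weights to layers}\label{sec:layers}

\begin{thm}\label{thm:layers}
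Given the vectors of Theorem \ref{thm:ent}, one can compute $\ell(n)$ for all $n$ in polynomial time, with probability tending to one.
\end{thm}

Suppose the layers before $\ell$ have been determined, and let $\ell(n)\ge\ell$. In this section and the next we write
\[
u=\hat u_n,\qquad z=z_n,\qquad b=b_n,\qquad\rho=\ip{v_n}u=\E[tz].
\]
Let $\CF$ and $P$ be defined like $\CF^0_{\ell,n}$ and $P^0_{\ell,n}$, with $\hat u_m$ in place of $u_m$. The algorithm knows $\CF$. Its spanning functions are orthonormal up to $\Op(d^{-20})$. After adjusting signs, their differences from \eqref{eq:ridge} have a Gram matrix with diagonal $O(\delta^2)$ and other entries $\Op(d^{-20})$. Hence $\|P-P^0_{\ell,n}\|\prec\delta$, and (T4) holds for $P$ with $\delta$ in place of $\eta$. As in Lemma \ref{lem:member}, $Pb$ is $\eta$-flat.

\begin{lem}\label{lem:tests}
Let $\varphi\in\CF$ or $\varphi\in\CA_{\ell,D}$, with $\|\varphi\|_2\le1$.
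\begin{enumerate}[label=(\alph*)]
\item $\varphi\prec1$, $\ \partial_u\varphi=\E[t\varphi]+\Op(\delta)$, and $\partial_z\varphi=\Cov(z,\varphi)+\Op(\delta)$.
\item If $\varphi\in\CA_{\ell,D}$, then $\partial_u^i\varphi\prec\delta^{i/2}$ for $i\ge2$, and $\|P\varphi\|_2\prec d^{-9}$. Moreover $\partial_\beta\varphi\prec\delta_1$ for every $\delta_1$-flat $\beta\in\CF$.
\end{enumerate}
\end{lem}

\begin{proof}
In both cases the coefficients of $\varphi$ have norm $\Op(1)$, by near-orthonormality or by (T5). So $|\nabla\varphi|\prec1$ and $\varphi\prec1$. For $\varphi\in\CF$ and any vector $p$, the frame bound gives
\[
|\nabla^2\varphi\,p|\prec\max_{m\ne n}|\ip{\hat u_m}p| .
\]
For $\varphi\in\CA_{\ell,D}$, write $\varphi$ as an affine function plus $\sum_k\varphi_k(z_k)$. Then $\nabla^2\varphi=V^T\diag(\varphi''+g''K^T\varphi')V$ by \eqref{eq:hess}. The diagonal has Euclidean norm $\Op(1)$ and is supported on layers before $\ell$. Hence
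\[
|\nabla^2\varphi\,p|\prec\max_{\ell(k)<\ell}|\ip{\nabla z_k}p| .
\]
By (T3) and \eqref{eq:flat}, both maxima are $\Op(\delta)$ for $p=u$ and for $p=\tau_z$. Now (N2) proves (a).

The first bound in (b) follows from Lemma \ref{lem:line}(a), Fa\`a di Bruno's formula and the Cauchy--Schwarz inequality. It applies equally to each $\hat u_m$ with $\ell(m)\ge\ell$. Thus $\E[He_i(\ip{\hat u_m}x)\varphi]=\E\,\partial^i_{\hat u_m}\varphi\prec d^{-10}$ for $i\ge800$, which gives the second bound. In particular $\Cov(\beta,\varphi)$ and $\Cov(\beta,z_k)$ are $\Op(d^{-9})$ for $\ell(k)<\ell$. The argument for (a), with $p=\tau_\beta$, gives the last bound.
\end{proof}

For a known function $q$, we can estimate from samples the quantity
\[
\Lambda_j(q)=\E[q(x_\perp)He_j(t)\Phi(x)]=\E[q(x_\perp)\,\partial_u^j\Phi(x)] .
\]
Let $\beta\in\{1,Pb\}$. Let $\varphi$ be constant, or lie in $\CF$, or lie in $\CA_{\ell,D}$ with $\E[t\varphi]=0$. By Lemma \ref{lem:tests}(a) and (N3), replacing $x_\perp$ by $x$ changes $\beta\varphi$ by $\Op(\delta\|\varphi\|_2)$. Also $\partial_z(\beta b)\prec\delta$, by (T4) and \eqref{eq:bz}. So Lemma \ref{lem:line}(b) and \eqref{eq:factor} give, for $j\ge3$,
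\begin{equation}\label{eq:Lambda}
\Lambda_j(\beta\varphi)=a_j\,\E[\beta b\varphi]+a_{j+1}\,\E[\beta b]\Cov(z/\rho,\varphi)+\Op(\delta_1\|\varphi\|_2).
\end{equation}
Adding to $\beta$ an element of $\CF$ of norm $\theta$ changes both sides by $\Op(\theta\|\varphi\|_2)$.

\begin{proof}[Proof of Theorem \ref{thm:layers}]
It suffices to decide whether $\ell(n)=\ell$. For $j\in J$, let $\beta_j\in\CF$ represent the functional $\Lambda_j$ on $\CF$. By \eqref{eq:Lambda},
\begin{equation}\label{eq:betaj}
\|\beta_j-a_jPb-a_{j+1}(\E b)Pz/\rho\|_2\prec\delta_1 .
\end{equation}
Form the matrix with entries $\Lambda_j(\beta\varphi)$. Its rows are indexed by $j\in J$. Its columns are indexed by $\beta\in\{1\}\cup\{\beta_{j'}:j'\in J\}$ and by $\varphi$ in an orthonormal basis of $\R\oplus\CF$. Let $\varsigma$ be its second singular value.

If $\ell(n)=\ell$, then $z\in\CA_{\ell,1}$, so $\|Pz\|_2\prec d^{-9}$. By \eqref{eq:Lambda}, the matrix is within $\Op(\delta_1)$ in spectral norm of one with range in $\R\mathbf a$. Thus $\varsigma\prec\delta_1$.

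If $\ell(n)>\ell$, then $\|Pz\|_2\ge c$. For $\beta\in\{1,Pb\}$ and $\kappa=\E[\beta b]$, the choices $\varphi=1$ and $\varphi=Pz$ in \eqref{eq:Lambda} give, up to $\Op(\delta_1)$, the vectors
\[
\kappa\,\mathbf a\qquad\text{and}\qquad\kappa\|Pz\|_2^2\,\mathbf a'/\rho+\Op(1)\,\mathbf a .
\]
They have norm $\Op(1)$, and by \eqref{eq:nondeg} they span an area of at least $c\kappa^2$. If $|\E b|\ge\delta_1^{1/4}$, take $\beta=1$ to get $\delta_1^{1/2}\prec\varsigma$. Otherwise $\ell(n)<L$, so $\|Pb\|_2\ge c$. By \eqref{eq:betaj}, some $\beta_j$ is then within $\Op(\delta_1^{1/4})$ of $a_jPb$ with $|a_j|\ge c$, and $1\prec\varsigma$. Comparing $\varsigma$ with $\delta_1^{3/4}$ decides the question.
\end{proof}

\section{Reconstruction of the network to arbitrary accuracy}\label{sec:rec}

Let $\Omega_R$ be the set of $x$ with $|x|\le d$ and $\max_k|z_k(x)|\le R\sqrt{\log d}$. Each $z_k$ is centered and $C$-Lipschitz. So the complement of $\Omega_R$ has probability below any prescribed power of $1/d$ once $R$ is large.

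We recover the pre-activations accurately, layer by layer. At first we recover the activations only up to a small polynomial distortion.

\begin{prop}\label{prop:ind}
For all $\ell\le L$ and all $A,R$, one can compute in polynomial time, with probability tending to one, functions $\hat z_k$ and $\gamma_k$ for all $\ell(k)\le\ell$ such that
\[
|\hat z_k-\lambda_kz_k|\le d^{-A}\ \text{ on }\Omega_R,\qquad|\gamma_k(\lambda_ks)-G_k(s,g_k(s))|\le d^{-A}\ \text{ for }|s|\le R\sqrt{\log d}.
\]
Here $\lambda_k=1/\ip{v_k}{\hat u_k}$, and $G_k$ is a polynomial of bounded degree of the form
\begin{equation}\label{eq:G}
G(s,y)=\kappa y+Q(s)+S(s,y),\qquad c\le|\kappa|\prec1,\quad Q\prec1,\quad S\prec\delta_1 .
\end{equation}
\end{prop}

A distortion of the form \eqref{eq:G} can be inverted to any order. Put $Y_0=0$ and
\begin{equation}\label{eq:invert}
Y_{i+1}(s,w)=\big(w-Q(s)-S(s,Y_i(s,w))\big)/\kappa .
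\end{equation}
By induction, $Y_i\prec1$ is a polynomial of bounded degree, and the polynomial $Y_i(s,G(s,y))-y$ is $\Op(\delta_1^i)$.

We prove Proposition \ref{prop:ind} by induction. Assume it for the layers before $\ell$, fix $n$ with $\ell(n)=\ell$, and let $B$ be a large target exponent. We first describe the procedure with exact expectations and ideal dictionary functions. Section \ref{sec:sampling} accounts for the errors.

\subsection{The dictionary and the starting point}

The \emph{dictionary} consists of the coordinates of $x$ and the centered versions of
\[
(\lambda_kz_k)^\mu\,G_k(z_k,y_k)^\nu,\qquad\ell(k)<\ell,\quad0\le\mu,\nu\le D_0,\quad(\mu,\nu)\ne(0,0),(1,0).
\]
It has $O(d)$ elements, and its span $\CB$ lies in some $\CA_{\ell,D}$. We need two properties.

First, for $D_0$ large, $z$ is within $d^{-B}$ of $\CB$ in $L^2$. Indeed, \eqref{eq:invert} expresses each $y_k$, to any order, through dictionary functions and a multiple of $z_k$. The latter is a combination of outputs of the preceding layer, and we iterate.

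Second, the dictionary coefficients of any $\varphi\in\CB$ have norm $\Op(\|\varphi\|_2)$. To see this, note that the substitution $y\mapsto\kappa y+Q(s)$ fixes polynomials in $s$ and has an inverse with coefficients $\Op(1)$. The term $S$ perturbs it by $\Op(\delta_1)$. So (T5) bounds the coefficients belonging to layer $\ell-1$. Subtract these terms and repeat with the preceding layer.

Let $\CB_0=\{\varphi\in\CB:\E[t\varphi]=0\}$. Our estimates will have the form $\hat z\in t+\CB_0$. Their error
\[
\Delta=z/\rho-\hat z,\qquad\varepsilon=\|\Delta\|_2,
\]
satisfies $\Delta\in\CA_{\ell,D}$ and $\E[t\Delta]=0$. Since $t\in\CB$, it is within $Cd^{-B}$ of $\CB_0$.

If $\ell=L$, put $\beta=1$. Otherwise let $\beta$ be the $\beta_j$ of largest norm. By \eqref{eq:betaj}, it is within $\Op(\delta_1)$ of $a_jPb$ with $|a_j|\ge c$, so it is $\delta_1$-flat. In both cases $\kappa_0=\E[\beta b]$ satisfies $|\kappa_0|\ge c$, and
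\begin{equation}\label{eq:quartic}
\E[\beta b\Delta\varphi]=\kappa_0\,\E[\Delta\varphi]+\Op(\delta_1\varepsilon\|\varphi\|_2)\qquad\text{for }\varphi\in\R\oplus\CA_{\ell,D}.
\end{equation}
For $\ell=L$ this holds because $\beta b$ is constant. For $\ell<L$, the left side equals $\E\,\partial_\beta(b\Delta\varphi)$ by \eqref{eq:cov}, and we apply \eqref{eq:flat} and Lemma \ref{lem:tests}(b).

To start, let $\omega\in\R^J$ be the shortest vector with $\sum_j\omega_j\Lambda_j(\beta)=0$ and $\sum_j\omega_j\Lambda_{j+1}(\beta)=1$. By \eqref{eq:nondeg} and \eqref{eq:Lambda}, it is bounded, and
\[
\sum_j\omega_j\Lambda_j(\beta\varphi)=\E[(z/\rho-t)\varphi]+\Op(\delta_1\|\varphi\|_2)\qquad\text{for }\varphi\in\CB_0 .
\]
Let $\hat z-t$ be the element of $\CB_0$ that represents the left side. Then $\varepsilon\prec\delta_1$.

\subsection{Removing the bias by a contraction}

Suppose $\varepsilon\prec\delta_1$. By Lemmas \ref{lem:line}(a) and \ref{lem:tests},
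\begin{equation}\label{eq:zhat}
\Delta\prec\varepsilon,\qquad\partial_u\Delta\prec\delta\varepsilon,\qquad\partial_u\hat z=1+\Op(\delta),\qquad\partial_u^i\hat z\prec\delta^{i/2}\quad(i\ge2).
\end{equation}
Choose $R_1$ large in terms of $R$ and $B$. Outside an event of probability $d^{-2B}$, for every $|s|\le CR\sqrt{\log d}$ there is exactly one $T(s)$ with $|T(s)|\le R_1\sqrt{\log d}$ such that
\[
x(s)=x_\perp+T(s)u\qquad\text{satisfies}\qquad\hat z(x(s))=s .
\]
On the exceptional event we allow any $T(s)$ in the same range. Since $\Phi\prec\sqrt d$, this event contributes $\Op(d^{-B})$ to the expectations below.

Algorithm \ref{alg:refine} uses degrees $D_1\le D_2$ and a finite set of nodes $\CT\subset\R$. They depend only on $B$ and the constants of the model, and they are chosen in the proof of Lemma \ref{lem:contract}. For $\psi\in\R^\CT$ we write $\psi[h]=\sum_{s\in\CT}\psi_sh(s)$.

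\begin{algorithm}[h]
\KwIn{$u$, $\beta$, the dictionary, and $\hat z\in t+\CB_0$}
Let $\gamma(s)$ be the function $\E[\beta(x_\perp)\Phi(x(s))]$ minus its least squares fit on $\CT$ by a polynomial of degree $D_1$\;
Put $\dot\gamma(s)=\big(\gamma(s+\delta_1^{1/2})-\gamma(s)\big)/\delta_1^{1/2}$\;
Find the shortest $\psi\in\R^\CT$ with $\psi[\dot\gamma]=1$ and $\psi[s^\mu\gamma^\nu]=0$ for all $0\le\mu,\nu\le D_2$\;
Find $\hat\Delta\in\CB_0$ with $\E[\hat\Delta\varphi]=\sum_{s\in\CT}\psi_s\,\E[\beta(x_\perp)\varphi(x_\perp)\Phi(x(s))]$ for all $\varphi\in\CB_0$\;
\KwOut{$\gamma$ and the new estimate $\hat z+\hat\Delta$}
\caption{One refinement step for one neuron}\label{alg:refine}
\end{algorithm}

\begin{lem}\label{lem:contract}
Suppose $\varepsilon\prec\delta_1$, and put $h(s)=g_n(\rho s)$ and $e=\delta_1\varepsilon+d^{-B}$. There is a polynomial $G$ of the form \eqref{eq:G} such that $\gamma(s)=G(s,h(s))+\Op(e)$ for $|s|\le CR\sqrt{\log d}$. Moreover,
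\[
\|\Delta-\hat\Delta\|_2\prec\delta_1^{1/2}\varepsilon+d^{-B}.
\]
\end{lem}

\begin{proof}
\emph{Step 1: the network on the level sets of $\hat z$.} For $i\ge2$, the $i$-th derivative of the inverse function $T$ is a sum of products $\prod_k\partial_u^{i_k}\hat z$, divided by powers of $\partial_u\hat z$, where $i_k\ge2$ and $\sum_k(i_k-1)=i-1$. By \eqref{eq:zhat}, it is $\Op(\delta^{(i-1)/2})$. So $T$ agrees, to any prescribed order, with a polynomial of bounded degree whose coefficients are $\Op(1)$. Next, \eqref{eq:zhat} and (N3) give
\[
y_n(x(s))=h\big(s+\Delta(x(s))\big)=h(s)+h'(s)\Delta(x)+\Op(\delta_1\varepsilon).
\]
Substitute both facts into Lemma \ref{lem:line}(c), and use $b(x_\perp)=b(x)+\Op(\delta)$. We obtain
\begin{equation}\label{eq:key}
\Phi(x(s))=Q_{x_\perp}(s)+b(x_\perp)h(s)+S_{x_\perp}(s,h(s))+h'(s)\,b(x)\Delta(x)+\Op(e).
\end{equation}
The polynomials $Q_{x_\perp}\prec d$ and $S_{x_\perp}\prec\delta_1$ have degree bounded in terms of $B$. We take this bound as $D_1$.

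\emph{Step 2: the distorted activation.} Multiply \eqref{eq:key} by $\beta(x_\perp)$ and take expectations. The term containing $\Delta$ contributes $\Op(\delta_1\varepsilon)$, by \eqref{eq:quartic} with $\varphi=1$. Subtracting the polynomial fit cancels the contribution of $Q_{x_\perp}$ exactly, and leaves a polynomial part that is $\Op(1)$. Hence $\gamma=G(s,h)+\Op(e)$, where $G$ has the form \eqref{eq:G} with $\kappa=\kappa_0+\Op(\delta_1)$.

By \eqref{eq:invert}, $h=Y_i(s,\gamma)+\Op(e)$ on $\CT$, for some $i$ depending on $B$. Choose $D_2$ so that every $s^\mu Y_i^\nu$ with $\mu,\nu\le D_1$ has degree at most $D_2$.

\emph{Step 3: the annihilating functional.} Put $D_3=(D_1+1)D_2$. By (A3), the functions $h'$ and $s^\mu h^\nu$, $\mu,\nu\le D_3$, are linearly independent on some finite set. This persists for nearby $h$. The possible $h$ form a compact family, so one finite set $\CT$ works for all of them, and the evaluation matrix has smallest singular value at least $c$.

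On $\CT$ we have $\gamma=\kappa h+Q+\Op(\delta_1)$ and $\dot\gamma=\kappa h'+Q'+\Op(\delta_1^{1/2})$. The substitution $y\mapsto\kappa y+Q(s)$ has an inverse with coefficients $\Op(1)$. So the evaluation matrix of $\dot\gamma$ and the $s^\mu\gamma^\nu$ has a left inverse of norm $\Op(1)$. It follows that $\psi$ exists and $|\psi|\prec1$. Together with Step 2, this gives
\[
\psi[s^\mu]=0,\qquad\psi[s^\mu h^\nu]\prec e\quad(\mu,\nu\le D_1),\qquad\psi[h']=1/\kappa_0+\Op(\delta_1^{1/2}).
\]

\emph{Step 4: the update.} Apply $\psi$ to \eqref{eq:key}. The term $Q_{x_\perp}$ is annihilated exactly, and the next two terms contribute $\Op(e)$. Therefore
\[
\sum_{s\in\CT}\psi_s\Phi(x(s))=b(x)\Delta(x)/\kappa_0+\Op(\delta_1^{1/2}\varepsilon+d^{-B}).
\]
Multiply by $\beta(x_\perp)\varphi(x_\perp)$, where $\varphi\in\CB_0$ has unit norm, and take expectations. By \eqref{eq:quartic},
\[
\E[\hat\Delta\varphi]=\E[\Delta\varphi]+\Op(\delta_1^{1/2}\varepsilon+d^{-B}).
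\]
Since $\Delta$ is within $Cd^{-B}$ of $\CB_0$, the lemma follows.
\end{proof}

\subsection{Implementation from samples: Proof of Theorem \ref{thm:main}}\label{sec:sampling}

\begin{proof}[Proof of Proposition \ref{prop:ind}]
A bounded number of refinement steps gives $\varepsilon\prec d^{-B}$. By (T5), $|\Delta|\prec d^{2-B}$ everywhere on $\Omega_R$. One more execution of line 1, on a fine grid and with linear interpolation, gives $\gamma_n$. Take $B>A+2$. It remains to show that each step can be carried out with error at most $d^{-B}$. The bound of Lemma \ref{lem:contract} absorbs such errors.

The averages over level sets can be estimated from passive samples. For a known function $q$ and $0<\theta\le1$, consider
\[
\E\Big[q(x_\perp)\,\Phi(x)\,\frac{\sqrt{2\pi}\,e^{t^2/2}}{2\theta}\,\mathbf 1\{|t-T(s)|\le\theta\}\Big].
\]
Since $\Phi$ is $C\sqrt d$-Lipschitz, this differs from $\E[q(x_\perp)\Phi(x(s))]$ by at most $C\sqrt d\,\theta\,\E|q(x_\perp)|$. As $|T(s)|\le R_1\sqrt{\log d}$, the weight is at most $Cd^{R_1^2}/\theta$. By Chebyshev's inequality, polynomially many samples give any inverse polynomial accuracy and failure probability. The same holds for the $\Lambda_j$, and for the means and the Gram matrix of the dictionary.

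We evaluate the dictionary through $\hat z_k^\mu\,\gamma_k(\hat z_k)^\nu$, truncated at $\pm d$, and we find $T(s)$ by bisection. Suppose the earlier layers were computed with parameters $A'$ and $R'$. Then the evaluation error is $\Op(d^{-A'})$ on $\Omega_{R'-1}$. For $R'$ large in terms of $R_1$ and $B$, this set contains the whole segment $x_\perp+tu$, $|t|\le R_1\sqrt{\log d}$, except with arbitrarily small inverse polynomial probability.

The dictionary has $O(d)$ elements, all linear systems above have inverses or one-sided inverses of norm $\Op(1)$, and $\partial_u\hat z$ is close to one. So errors are amplified by at most a fixed power of $d$. This power does not depend on $A'$ or $R'$, because the degrees of the $G_k$ affect only the constants hidden in $\prec$. We may therefore choose $A'$ and $R'$ large in terms of $B$ and $R$. There are $L$ layers, so the total cost is polynomial.
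\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Run the algorithms of Theorems \ref{thm:ent} and \ref{thm:layers}, and apply Proposition \ref{prop:ind} with $\ell=L$ and large parameters. Form the dictionary for $\ell=L+1$. As before, $\Phi-\E\Phi$ is within $d^{-B}$ of its span, and its Gram matrix has inverse of norm $\Op(1)$. Linear regression on the dictionary and the constant function gives $\hat f$. The truncation controls the error outside $\Omega_R$. This proves (i).

For the first layer, (ii) is read off from the linear functions $\hat z_n$. Now let $k$ be any neuron, and let $n$ lie in the next layer. If $\ell(k)=L$, we let $n$ be the output $\Phi$, with $\lambda_n=1$ and $w_{nk}=c_k$. Collect the dictionary terms of $\hat z_n$ that belong to $k$ into a known univariate function $\varphi_{nk}$. Apply (T5) to $\hat z_n-\lambda_nz_n$. On $|s|\le R\sqrt{\log d}$, it gives
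\[
\varphi_{nk}(\lambda_ks)=\lambda_nw_{nk}\,g_k(s)+\text{an affine function}+\Op(d^{-B}).
\]
Let $\Pi$ denote evaluation on $\CT$ followed by orthogonal projection away from the affine functions. By the choice of $\CT$, the vector $\Pi g_k(\cdot/\lambda_k)$ has norm in $[c,C]$. Choose $n^*$ to maximize $|\Pi\varphi_{nk}|$, and put
\[
\hat g_k=\varphi_{n^*k}/|\Pi\varphi_{n^*k}|,\qquad\hat w_{nk}=\ip{\Pi\varphi_{nk}}{\Pi\hat g_k}.
\]
Except with exponentially small probability, $\max_n|w_{nk}|\ge c\eta$ for all $k$. So (ii) and (iii) hold with error $\Op(d^{1-B})$ and $\lambda_k'=\pm1/|\Pi g_k(\cdot/\lambda_k)|$.
\end{proof}

\section{Open problems}

\begin{enumerate}[label=(\roman*)]
\item For $\tanh$, the functional $\psi$ does not exist, since $g'=1-g^2$. Theorems \ref{thm:ent} and \ref{thm:layers} use (A3) only to exclude polynomials, so they still apply. A refinement that covers all unknown non-polynomial activations may have to treat the neurons of a layer jointly.
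\item The exponent in Theorem \ref{thm:main} grows with $A$ and $L$, and compactness arguments leave it implicit. Can one approach the order $d^2$ of the number of weights?
\item Our proofs use Gaussian inputs, random weights, proportional widths and centered pre-activations. Without centering, some neurons acquire biases of order $\sqrt{\log d}$, and (A3) would need a quantitative form.
\end{enumerate}

\appendix
\section{Appendix: Proof of Proposition \ref{prop:typ}}

Here $\prec$ refers to the joint law of the weights and $x$. Markov's inequality and the Borel--Cantelli lemma then give the almost sure statements. Lemmas \ref{lem:stein} and \ref{lem:line} use only (T1)--(T3), and their proofs are valid for the joint law.

We use standard facts from \cite{Ver}. The weight matrices have norm at most $C$, except with exponentially small probability. If $a$ and $M$ are independent of $w_k\in\R^m$, then
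\begin{equation}\label{eq:fresh}
\ip{w_k}a\prec\eta|a|,\qquad\ip{w_k}{Mw_k}=\tr M/m+\Op(\eta\|M\|).
\end{equation}
The second bound is the Hanson--Wright inequality. The first also holds for the output weights $c/\sqrt{m_L}$, so we may treat $f$ as a pre-activation in layer $L+1$.

\subsection{Flatness and incoherence}

\begin{proof}[Proof of (T1)]
The blocks of $K$ and $V$ are products of boundedly many matrices of bounded norm. Next, $K_{kn}=\ip{w_k}{\partial y^{\ell(k)-1}/\partial y_n}$, so \eqref{eq:fresh} gives $K_{kn}\prec\eta$ and $b_n\prec1$. Then \eqref{eq:hess} shows that $z_k$ is $\eta$-flat and that $\|\nabla b\|\prec1$.

Let $\partial$ be a unit directional derivative or some $\partial/\partial y_j$. By \eqref{eq:chain}, uniformly in $\partial$,
\begin{equation}\label{eq:second}
|\partial(\partial y^\ell/\partial y_n)|\le C\,|K_{\cdot n}\,\partial z|\prec\eta .
\end{equation}
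If $\partial$ is independent of $w_k$, then \eqref{eq:fresh} gives $\partial K_{kn}\prec\eta^2$. For the output, this gives $\partial b_n/\partial y_n\prec\eta$ and $\partial_{u_k}b_n\prec\eta$.

By \eqref{eq:second}, $|\nabla K_{kn}|\prec\eta$. Finally, $\nabla^2K_{kn}$ is the derivative of $V^T\diag(K_{k\cdot}g'')V$ with respect to $y_n$. We have $\|\partial V/\partial y_n\|\prec\eta$ by \eqref{eq:chain}, and the diagonal entries have derivative $\Op(\eta^2)$. So $\|\nabla^2K_{kn}\|\prec\eta^2$. Thus $K_{k n}/\eta$ is $\eta$-flat, and so is $b_n$.
\end{proof}

\begin{proof}[Proof of (T2), (T3) and \eqref{eq:bz}]
By the Poincar\'e inequality, $\|\Cov(y^\ell)\|\le C$. For $\ell(n)=\ell+1$, \eqref{eq:fresh} gives
\begin{equation}\label{eq:sigma}
\sigma_n^2=\frac1{m_\ell}\sum_{\ell(k)=\ell}\Var y_k+\Op(\eta),\qquad|v_n|^2=\frac1{m_\ell}\sum_{\ell(k)=\ell}|\E\nabla y_k|^2+\Op(\eta).
\end{equation}
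For $\ell=0$, both averages equal one. By Lemma \ref{lem:stein} and flatness, $\Var y_k=\Var g_k(\sigma_kZ)+\Op(\eta)$ and $|\E\nabla y_k-\E g_k'(\sigma_kZ)\,v_k|\prec\eta$. Induction on $\ell$, (A2) and compactness give $\sigma_n,|v_n|\in[c,C]$. The frame bound follows from $\|\E V\|\le C$.

If $k\ne n$ and $\ell(k)\ge\ell(n)$, then $z_n$ is independent of $w_k$. So \eqref{eq:fresh} bounds $\Cov(z_k,z_n)$ and $\ip{v_k}{v_n}$. The bound on $\partial_{u_k}b_n$ was proved above.

By \eqref{eq:second} and the Poincar\'e inequality, $|\Cov(\partial y^L/\partial y_n,h)|\prec\eta\|h\|_2$ for every $h$. Hence
\begin{equation}\label{eq:bh}
\Cov(b_n,h)\prec\eta\|h\|_2\qquad\text{if $h$ is independent of the signs }c .
\end{equation}
In particular, \eqref{eq:bz} holds.
\end{proof}

\subsection{Lower bounds on the projections}

\begin{proof}[Proof of (T4)]
The first claim is \eqref{eq:bh} with $h=Pz_n$.

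Let $m\ne k$ lie in the same layer, and let $i\ge800$. By Lemma \ref{lem:line}(a), the $i$-th derivatives of $y_k$ and of $\partial y_k/\partial y_n$ along $u_m$ are $\Op(\eta^{400})$. For the latter function, this is because it is an entry of a product of weight matrices and diagonal matrices $\diag(g')$ that does not involve $z_m$. So both functions are orthogonal to $He_i(\ip{u_m}x)$ up to $\Op(\eta^{400})$.

Suppose $\ell(n)>\ell$, and let $m$ lie in layer $\ell(n)-1$. By this observation and \eqref{eq:herm},
\[
\E[He_i(\ip{u_m}x)z_n]=w_{nm}|v_m|^i\,\E g_m^{(i)}(\sigma_mZ)+\Op(\eta^2).
\]
The choice of $i_1$ and $|w_n|=1+\Op(\eta)$ give $\|Pz_n\|_2\ge c$.

It remains to bound $\|Pb_n\|_2$. For $\ell'\ge\ell(n)$, put $\iota^{\ell'}=\partial y^{\ell'}/\partial y_n$. Suppose $|\E\iota^{\ell'}|\ge c$; this is true for $\ell'=\ell(n)$, where $\iota^{\ell'}$ is a coordinate vector. For $m$ in layer $\ell'+1$, put
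\[
X=K_{mn}/\eta=\ip{w_m}{\iota^{\ell'}}/\eta,\qquad t=\ip{u_m}x,\qquad\bar g_i=\E g_m^{(i)}(\sigma_mZ).
\]
As $X$ is $\eta$-flat, \eqref{eq:cov}, \eqref{eq:flat} and \eqref{eq:herm} give
\begin{align*}
\eta^{-1}\E[He_i(t)\iota_m^{\ell'+1}]&=\E[He_i(t)g_m'(z_m)X]\\
&=|v_m|^i\bar g_{i+1}\E X+i|v_m|^{i-1}\bar g_i\Cov(X,t)+|v_m|^i\bar g_{i+2}\Cov(X,z_m)+\Op(\eta).
\end{align*}
Condition on the layers up to $\ell'$. By \eqref{eq:second}, $|v_m|\Cov(X,t)$ and $\Cov(X,z_m)$ are quadratic forms in $w_m$ of norm $\Op(1)$. So by \eqref{eq:fresh} and \eqref{eq:sigma}, every quantity on the right except $\E X$ is within $\Op(\eta)$ of a value that does not depend on layer $\ell'+1$. In contrast, the variables $\E X$ are Gaussian, independent over $m$, and of variance at least $c$.

For each $m$, choose $i$ with $|\bar g_{i+1}|\ge c$, using the value in \eqref{eq:sigma} in place of $\sigma_m$. Gaussian anticoncentration and Hoeffding's inequality show that the left side then exceeds a positive constant in modulus for at least half of the $m$. The failure probability is smaller than every power of $1/d$.

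By (A2) we may choose $i=0$, which gives $|\E\iota^{\ell'+1}|\ge c$ and continues the induction. In the last layer we choose $i\in[800,i_1]$ instead. By the observation above,
\[
\E[He_i(\ip{u_m}x)b_n]=c_m\E[He_i(\ip{u_m}x)\iota^L_m]+\Op(d\eta^{400}).
\]
So $b_n$ has at least $m_L/2$ inner products of size $c\eta$ with the nearly orthonormal system \eqref{eq:ridge}. Hence $\|Pb_n\|_2\ge c$.
\end{proof}

\subsection{Stability of additive representations}

\begin{proof}[Proof of (T5)]
Let $\varphi\in\CA_{\ell,D}$ have a coefficient vector of norm one. Then $|\nabla\varphi|\prec1$, so $\|\varphi\|_2\prec1$. We must show that $1\prec\|\varphi\|_2$. This is clear for $\ell=1$.

Let $m$ range over layer $\ell-1$. Write $\varphi=\varphi_m(z_m)+\varphi_{-m}$, where $\varphi_m$ collects the terms of neuron $m$, and let $\alpha_m$ be its coefficient vector. The spanning functions that occur in $\varphi_{-m}$ do not depend on $w_m$.

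Given the earlier layers, the $v_m$ are independent centered Gaussian vectors. Their common covariance $\Sigma$ satisfies $\|\Sigma\|\le C\eta^2$, and hence $\|\Sigma\|_F\le C\eta$. Fix $i\ge2$, and let $\Theta_m$ be the Wick power of order $i$ of $v_m$. It differs from $v_m^{\otimes i}$ by terms that contain a factor $\Sigma$, so $\|\Theta_m-v_m^{\otimes i}\|_F\prec\eta$. By (T2), the family $(\Theta_m)$ therefore has upper frame bound $\Op(1)$. Since $\|\E\nabla^i\varphi\|_F\le\sqrt{i!}\,\|\varphi\|_2$,
\begin{equation}\label{eq:bessel}
\sum_m\ip{\E\nabla^i\varphi}{\Theta_m}^2\prec\|\varphi\|_2^2 .
\end{equation}

Let $U$ be the matrix that maps the coefficients of $\varphi$ to $(\ip{\E\nabla^i\varphi_{-m}}{\Theta_m})_m$. We claim that $\|U\|\prec\eta$. If a tensor $T$ is independent of $w_m$, then $\ip T{\Theta_m}$ has second moment at most $i!\,\|\Sigma\|^i\|T\|_F^2\le C\eta^4\|T\|_F^2$. By Gaussian hypercontractivity, it is $\Op(\eta^2\|T\|_F)$.

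Fix a subset $I$ of the layer. Keep the rows of $U$ in $I$ and the columns that do not belong to neurons in $I$. Given all other weights, these rows are independent. Each has squared norm $\Op(d\eta^4)$ and a second moment matrix of norm $\Op(\eta^4)$. The matrix Chernoff inequality \cite{Tro} states that independent positive semidefinite $p\times p$ matrices $X_m$ with $\|X_m\|\le a$ satisfy $\|\sum X_m\|\le C(\|\sum\E X_m\|+as)$ with probability at least $1-pe^{-s}$. After truncating the rows, it shows that the submatrix has norm $\Op(\eta)$. Averaging these submatrices over a uniformly random $I$ gives $U$, with its columns scaled by $1/4$ or $1/2$. The claim follows from (N1).

By \eqref{eq:herm},
\[
\ip{\E\nabla^i\varphi_m(z_m)}{\Theta_m}=|v_m|^{2i}\,\E\varphi_m^{(i)}(\sigma_mZ)+\Op(\eta|\alpha_m|).
\]
If $\E\varphi_m^{(i)}(\sigma_mZ)=0$ for all $i\ge2$, then $\varphi_m$ is affine, so $\alpha_m=0$ by (A3). By compactness, some $i$ in a fixed finite range has $|\E\varphi_m^{(i)}(\sigma_mZ)|\ge c|\alpha_m|$. Summing \eqref{eq:bessel} over this range gives
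\[
\Big(\sum_m|\alpha_m|^2\Big)^{1/2}\prec\|\varphi\|_2+\eta .
\]
Subtract the terms of layer $\ell-1$. The remainder has $L^2$ norm $\Op(\|\varphi\|_2+\eta)$, and we repeat the argument with the preceding layer. At the end a linear function remains, for which the coefficient norm is the $L^2$ norm. Altogether $1\prec\|\varphi\|_2+\eta$, which proves (T5).
\end{proof}

\end{document}
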